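\documentclass[oneside,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=1.35in,right=1.35in,top=1in,bottom=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{The sparsest estimable proportion for composite hypotheses on Gaussian
means: ``the case of bounded semialgebraic nulls with a margin''}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how small the proportion of false null hypotheses can be if it is to be
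estimated uniformly with vanishing relative error. The data are $m$ independent
Gaussian vectors in $\R^d$ with identity covariance, and each mean lies either
in a known null set or at least a fixed distance from it. For every bounded
semialgebraic null set, the answer is governed by the exponent $\alpha$ at which
the complex Zariski closure of the null set approaches the alternatives at
infinity. Proportions down to $p_m\to0$ can be estimated if and only if: (i)
$mp_m^2\to\infty$, when $\alpha<1$; (ii) $\ln(mp_m^2)\ln\ln m/\ln m\to\infty$,
when $\alpha=1$; (iii) $\ln(1/p_m)=o\{(\ln m)^{(\alpha+1)/(2\alpha)}\ln\ln m\}$,
when $1<\alpha<\infty$. When the closure meets the alternatives, as it does for
an interval null, the largest possible $\ln(1/p_m)$ is of order $\sqrt{\ln m}$.
All four regimes occur for smooth convex curves arbitrarily close to the unit
circle. For an arbitrary compact null set on the line, the order $\sqrt{\ln m}$
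can be exceeded if and only if the set has logarithmic capacity zero. The lower
bounds apply to all estimators, and the upper bounds come from solutions to
integral equations.
\end{abstract}

\tableofcontents

\section{Introduction}

This article starts from \citet{Chen2025}, where the proportion of false
composite null hypotheses is estimated by solving Lebesgue-Stieltjes integral
equations. For $m$ Gaussian observations and a bounded or one-sided null
interval, the general consistency conditions of that work require the proportion
to be of larger order than $(\ln m)^{-1/2}$. For a point null, the same method
reaches almost $m^{-1/2}$ \citep{Jin2008,Chen2019}. Chen points out this
contrast, and proposes to extend the method to Boolean combinations of intervals
and points and to other groups. Those Boolean combinations are the semialgebraic
subsets of $\R$. We determine how far any estimator can go for such nulls and
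for their bounded counterparts in $\R^d$, and we identify the feature of the
null set that causes the contrast.

Fix $d\geq1$, a non-empty ``null set'' $\Theta_0\subset\R^d$ and a ``margin''
$u>0$, and assume that
\[
\Theta_1=\{x\in\R^d:\dist(x,\Theta_0)\geq u\}
\]
is non-empty. We observe independent $z_i\sim\mathcal N_d(\mu_i,\mathbf I)$,
$1\leq i\leq m$, with non-random means $\mu_i\in\Theta_0\cup\Theta_1$. The
target is $\pi_{1,m}=m^{-1}\sum_{i=1}^m1_{\Theta_1}(\mu_i)$. As in the works
just cited, consistency refers to the ratio of the estimator to the target.

\begin{definition}\label{DefAttain}
A positive sequence $p_m\to0$ is ``attainable'' if there are estimators
$\hat\pi_m$ such that, for each $\epsilon>0$,
\begin{equation}\label{eqAttain}
\sup_{\boldsymbol\mu\in(\Theta_0\cup\Theta_1)^m:\ \pi_{1,m}\geq p_m}
\Pr\left\{|\pi_{1,m}^{-1}\hat\pi_m-1|>\epsilon\right\}\to0
\quad\text{as }m\to\infty.
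\end{equation}
The estimators may depend on $\Theta_0$, $u$ and $\{p_m\}$.
\end{definition}

\subsection{The strategy via integral equations and its converse}

Let $f_\mu$ be the density of $\mathcal N_d(\mu,\mathbf I)$. The strategy of
\citet{Jin2008} and \citet{Chen2019,Chen2025} looks for a ``discriminant
function'' $\psi$ and a ``matching function'' $K$ with
\begin{equation}\label{eqIE}
\psi(\mu)=\int K(x)f_\mu(x)\,dx=\E_\mu K .
\end{equation}
We let $\psi$ approximate $1_{\Theta_1}$ rather than $1_{\Theta_0}$, so the
estimator is $\hat\pi_m=m^{-1}\sum_{i=1}^mK(z_i)$. Write $\|\cdot\|_E$ for the
supremum norm on a set $E$, and $v_j=\sup_{\mu\in\Theta_j}\E_\mu K^2$. If
$\pi_{1,m}\geq p_m$, separating bias and variance gives
\begin{equation}\label{eqRisk}
\left\{\E(\pi_{1,m}^{-1}\hat\pi_m-1)^2\right\}^{1/2}\leq
\|\psi-1\|_{\Theta_1}+\frac{\|\psi\|_{\Theta_0}}{p_m}
+\left(\frac{v_0}{mp_m^2}+\frac{v_1}{mp_m}\right)^{1/2}.
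\end{equation}
Thus $\psi$ has to be extremely small on $\Theta_0$, but only moderately close
to $1$ on $\Theta_1$.

Theorem~\ref{ThmConverse} below is a converse: if any estimator is uniformly
consistent, then (\ref{eqIE}) has a solution of this kind. Since $\psi$ extends
to an entire function on $\CC^d$, it remains to find out where else $\psi$ must
be small when it is small on $\Theta_0$. For a semialgebraic null, smallness
spreads along the smallest complex algebraic set $V$ that contains $\Theta_0$.
What matters is therefore how close $V$ comes to $\Theta_1$.

\subsection{Main contributions and summary of results}

In the Gaussian model with a fixed margin, we prove the following.

\begin{itemize}
\item A classification of all bounded semialgebraic nulls in $\R^d$
(Theorem~\ref{ThmBounded}). If $V$ does not meet $\Theta_1$, we give a necessary
and sufficient condition for attainability in terms of one rational number
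$\alpha$. If it does, we determine the largest attainable $\ln(1/p_m)$ up to a
constant factor.

\item The same conclusions for unbounded semialgebraic nulls in the two extreme
cases, where $V$ meets $\Theta_1$ or stays a positive distance from it
(Theorem~\ref{ThmUnbounded}). For the bounded and one-sided nulls of
\citet{Chen2025}, it follows that $(\ln m)^{-1/2}$ can be improved to
$\exp(-c\sqrt{\ln m})$, and that no estimator reaches $\exp(-C\sqrt{\ln m})$.

\item An example showing that every regime occurs
(Proposition~\ref{PropOval}). If the null set is the unit circle, every $p_m$
with $mp_m^2\to\infty$ is attainable. If it is the convex curve
$x_1^2+x_2^2+\eta x_1^6x_2^2=1$ with $\eta>0$ fixed and as small as we please,
then $p_m$ is attainable if and only if
\[
\ln(1/p_m)=o\{(\ln m)^{3/4}\ln\ln m\}.
\]
The loss is caused by non-real solutions of the equation far from the origin.

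\item For all compact nulls on the line, upper and lower bounds in terms of
Chebyshev numbers (Theorem~\ref{ThmLine}). They show that the barrier for an
interval is due to its positive logarithmic capacity.
\end{itemize}

Minimax theory for the proportion under a point null was developed by
\citet{CaiJinLow2007}, \citet{CaiJin2010} and \citet{CV2019}. For the mass on
one side of a threshold, \citet{DGJ2011} give rates under smoothness assumptions
on the mixing distribution, and \citet{BVJ2020} give a conservative estimator.
\citet{Kania2025} study the cost of enlarging a point null to a ball in global
testing. \citet{GS2025} recover the Zariski closure of noisy Gaussian means by
debiasing polynomial moments. The availability of unbiased estimators of
polynomials explains why $m^{-1/2}$ is a natural guess for an algebraic null,
and the example above shows that the guess can fail. We know of no earlier
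classification of null sets by their sparsest estimable proportion.

Several tools are borrowed. The converse uses the duality between two-point
lower bounds and linear estimators, due to \citet{DonohoLiu1991} and developed,
together with complex analysis, by \citet{PW2019}. The exponential accuracy of
band-limited approximation across a gap is classical; see \citet{EY2007} for
sharp results on the line. The bound for polynomials on algebraic sets in
Lemma~\ref{LemBW} is due to \citet{Sadullaev1983}. Relating real behavior to the
position of a complex variety at infinity is an idea from the theory of partial
differential equations \citep{Hormander1973,Hormander1983}. Other debts are
noted where they arise.

\subsection{Notations and conventions}

The positive constants $c$ and $C$ may change from line to line. They depend
only on $(d,\Theta_0,u)$, as do the numbered constants. We write
$\iota=\sqrt{-1}$, $|\cdot|$ for the Euclidean norm, $w\cdot w'=\sum_jw_jw_j'$
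on $\CC^d$, and $B(x,r)$ for a closed ball in $\R^d$. The vector $Z$ is
$\mathcal N_d(0,\mathbf I)$. The class $\cB_t$ consists of the bounded
continuous real functions on $\R^d$ whose distributional Fourier transform is
supported in $B(0,t)$. The sequence $p_m$ is always positive and tends to $0$.
When $mp_m^2>1$ we set
\[
T_m=\sqrt{\ln(mp_m^2)},
\]
and in proofs we abbreviate $p=p_m$ and $T=T_m$.

\subsection{Organization of article}

Section~\ref{SecPre} defines $\alpha$, states two results that hold for every
null set, and outlines the arguments. Section~\ref{SecMain} contains the
classification and examples, Section~\ref{SecLine} the extension to compact
nulls on the line, and Section~\ref{SecDisc} a discussion. The proofs of the
stated results are in the appendices.

\section{Preliminaries}\label{SecPre}

\subsection{Semialgebraic nulls and the contact exponent}

A set is semialgebraic if it is a finite Boolean combination of sets $\{P>0\}$,
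where the $P$ are real polynomials. Let $V\subseteq\CC^d$ be the complex Zariski
closure of $\Theta_0$, that is, the common zero set of all polynomials that
vanish on $\Theta_0$. Put
\[
D(x)=\dist(x,V)\quad\text{and}\quad
\delta(R)=\min\{D(x):x\in\Theta_1,\ |x|\leq R\}\ \text{ for large }R.
\]
Suppose that $\Theta_0$ is semialgebraic and $V\cap\Theta_1=\varnothing$. Then
$\delta$ is positive and non-increasing, and it is semialgebraic by the
Tarski--Seidenberg theorem. Hence
\begin{equation}\label{eqAlpha}
\delta(R)=(c_0+o(1))R^{-\alpha}\quad\text{as }R\to\infty
\end{equation}
for some $c_0>0$ and some rational $\alpha\geq0$; see
\citet[Appendix A.2]{Hormander1983}.

\begin{definition}
The ``contact exponent'' of a semialgebraic null is the number $\alpha$ in
(\ref{eqAlpha}) if $V\cap\Theta_1=\varnothing$, and is $\alpha=\infty$
otherwise.
\end{definition}

Translating $\Theta_0$ changes neither $\alpha$ nor attainability.

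\subsection{Results for an arbitrary null set}

All our lower bounds are derived from the following converse to (\ref{eqRisk}).

\begin{theorem}\label{ThmConverse}
Let $0\in\Theta_0$ and $U_m=(\Theta_0\cup\Theta_1)\cap B(0,\sqrt{\ln m})$.
Suppose that $p_m$ is attainable, or only that (\ref{eqAttain}) holds with
$\boldsymbol\mu$ restricted to $U_m^m$. Then $mp_m^2\to\infty$. Moreover, for
each $\epsilon\in(0,1/4]$ and all large $m$, equation (\ref{eqIE}) has a
solution with
\begin{equation}\label{eqConverse}
\E_0K^2\leq2mp_m^2,\qquad\|\psi\|_{\Theta_0\cap U_m}\leq p_m,\qquad
\|\psi-1\|_{\Theta_1\cap U_m}\leq\epsilon .
\end{equation}
\end{theorem}

In particular, the lower bounds below remain true when all means are known to
lie within $\sqrt{\ln m}$ of a given null point. In the other direction we have:

\begin{theorem}\label{ThmUniversal}
For every null set there is $c>0$, depending only on $d$ and $u$, such that
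$p_m$ is attainable whenever $\ln(1/p_m)\leq c\sqrt{\ln m}$ for all large $m$.
\end{theorem}

\subsection{Overview of the constructions and the lower bound}

This subsection is informal. The variance term in (\ref{eqRisk}) allows
discriminant functions of bandwidth about $T_m$. We use three constructions.

``Construction I'' combines $n$ crude discriminant functions into one whose
error is exponentially small in $n$. It yields Theorem~\ref{ThmUniversal}. It
also yields a function of bandwidth $T_m$ that is close to $1$ outside $B(0,R)$
and is at most $\exp(-cT_mR\ln R)$ on a bounded null set.

``Construction II'' gives $\psi_t\in\cB_t$ that vanishes on $\Theta_0$ and is
close to $1$ wherever $tD(x)$ is large. With $t\approx T_m$, it handles the
alternatives of norm much less than $T_m^{1/\alpha}$. Leaving the others to
Construction I gives a null bias whose logarithm is almost of order
$-T_m^{1+1/\alpha}\ln T_m$.

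``Construction III'' lets the bandwidth of Construction II grow like
$|x|^\alpha$. For $\alpha<1$ this keeps the variance under the null bounded.

For the lower bound when $1\leq\alpha<\infty$, take a point $w\in V$ of norm
$R\approx T_m^{1/\alpha}$ that is within $O(1/T_m)$ of an alternative. The
function $\psi$ of Theorem~\ref{ThmConverse} cannot change much over so short a
distance, so $\psi(w)$ is close to $1$. Along $V$, however, $\psi$ can gain at
most a factor $\exp(CT_mR\ln R)$ between $\Theta_0$ and $w$, up to a small
additive error. This bounds $p_m$ from below.

\section{Sparsity boundaries for semialgebraic nulls}\label{SecMain}

\subsection{The case of a bounded null}

\begin{theorem}\label{ThmBounded}
Let $\Theta_0\subset\R^d$ be bounded and semialgebraic, with contact exponent
$\alpha$.
\begin{enumerate}
\item[(a)] If $0\leq\alpha<1$, then $p_m$ is attainable if and only if
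$mp_m^2\to\infty$.
\item[(b)] If $\alpha=1$, then $p_m$ is attainable if and only if
\[
\frac{\ln\ln m}{\ln m}\,\ln(mp_m^2)\to\infty .
\]
\item[(c)] If $1<\alpha<\infty$, then $p_m$ is attainable if and only if
\[
\ln(1/p_m)=o\left\{(\ln m)^{\frac{\alpha+1}{2\alpha}}\ln\ln m\right\}.
\]
\item[(d)] If $\alpha=\infty$, there are $0<c<C$ such that $p_m$ is attainable
if $\ln(1/p_m)\leq c\sqrt{\ln m}$ for all large $m$, and only if
$\ln(1/p_m)\leq C\sqrt{\ln m}$ for all large $m$.
\end{enumerate}
\end{theorem}

The conditions in (b) and (c) are two forms of the single condition
\begin{equation}\label{eqUnified}
T_m\to\infty\quad\text{and}\quad
\ln(1/p_m)=o\left(T_m^{1+1/\alpha}\ln T_m\right),
\end{equation}
which is the one we use in the proofs. To see this, note that
$\ln m=T_m^2+2\ln(1/p_m)$. For $\alpha>1$, each of (c) and (\ref{eqUnified})
forces $T_m^2/\ln m\to1$, and then they coincide. For $\alpha=1$,
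(\ref{eqUnified}) says that $\ln m=o(T_m^2\ln T_m)$, and (b) says that
$\ln m=o(T_m^2\ln\ln m)$. Each forces $\sqrt{\ln m}\leq T_m^2\leq\ln m$ for
large $m$, and then they coincide too.

\subsection{The case of an unbounded null}

\begin{theorem}\label{ThmUnbounded}
Let $\Theta_0\subset\R^d$ be semialgebraic and possibly unbounded. If
$\alpha=0$, then $p_m$ is attainable if and only if $mp_m^2\to\infty$. If
$\alpha=\infty$, then conclusion (d) of Theorem~\ref{ThmBounded} holds.
\end{theorem}

This covers every semialgebraic null on the line. Such a set is either finite,
and then $\alpha=0$, or it contains an interval, and then $V=\CC$ and
$\alpha=\infty$.

In \citet{Chen2025} the null is $(a,b)$, and each mean is either an endpoint or
at distance at least $u_m$ from both endpoints. Impose $u_m\geq u$ for a fixed
$u<(b-a)/2$, and take $\Theta_0=[a+u,b-u]$. The resulting parameter set contains
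ours for margin $2u$ and is contained in ours for margin $u$. So its largest
attainable $\ln(1/p_m)$ is of order $\sqrt{\ln m}$. The same holds for
$(-\infty,b)$, with $\Theta_0=(-\infty,b-u]$. By Theorem~\ref{ThmConverse}, the
polynomially growing bounds on the moments of the means allowed there do not
affect this conclusion.

\subsection{Examples}

\begin{example}
For a finite union of affine subspaces, $V$ is the union of their
complexifications. Hence $D(x)=\dist(x,\Theta_0)$ for real $x$, and $\alpha=0$.
This includes the mediation null $\{x_1x_2=0\}$ and the partial conjunction null
``at most $r$ coordinates are non-zero'', $r<d$. By the Eckart--Young theorem,
the same identity holds for a rank constraint on a matrix of means.
\end{example}

\begin{example}\label{ExSphere}
The unit sphere has $\alpha=0$. Indeed, each $w\in V$ satisfies $w\cdot w=1$, so
$|\Re w|^2=1+|\Im w|^2$ and $\dist(\Re w,\Theta_0)\leq|\Im w|$. For
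$x\in\Theta_1$ this gives $u\leq|x-\Re w|+|\Im w|\leq2|x-w|$.
\end{example}

\begin{example}
Every semialgebraic null with non-empty interior has $V=\CC^d$ and
$\alpha=\infty$. A line segment in $\R^d$ also has $\alpha=\infty$, since $V$
contains the whole line.
\end{example}

The intermediate regimes already occur next to the circle.

\begin{proposition}\label{PropOval}
Let $j\geq k\geq1$ be integers, and let
\[
\Theta_0=\{x\in\R^2:|x|\leq2,\ x_1^2+x_2^2+\eta x_1^{2j}x_2^{2k}=1\}.
\]
For small $|\eta|$ this is a strictly convex, real-analytic closed curve, and it
converges smoothly to the unit circle as $\eta\to0$. For such $\eta$ and every
margin $u$, its contact exponent is $0$ if $\eta=0$, is $(j-1)/k$ if $\eta>0$,
and is $\infty$ if $\eta<0$.
\end{proposition}

Thus each rational number in $(1/2,1)$ occurs as the power of $\ln m$ in
Theorem~\ref{ThmBounded}(c), for curves arbitrarily close to the circle. When
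$\eta>0$, the restriction $|x|\leq2$ is redundant and the null set is the full
real zero set of a polynomial.

\section{Extension to compact nulls on the line}\label{SecLine}

When $d=1$ no algebraic structure is needed. For a compact
$\Theta_0\subset\R$, let $\Delta=e(1+\operatorname{diam}\Theta_0)$, and define
the normalized Chebyshev numbers $M_0=1$ and
\[
M_n=\min_{x_1,\ldots,x_n\in\Theta_0}\ \max_{x\in\Theta_0}\
\prod_{j=1}^n\frac{|x-x_j|}{\Delta}.
\]
The normalization ensures that $M_{n+1}\leq M_n/e$.

\begin{theorem}\label{ThmLine}
For each compact $\Theta_0\subset\R$ there are $0<c<C$ with the following
property. A sequence with $mp_m^2\to\infty$ is attainable if
$p_m\geq M_{\lfloor cT_m\rfloor}$ for all large $m$, and only if
$p_m\geq M_{\lceil CT_m\rceil}$ for all large $m$.
\end{theorem}

\begin{corollary}\label{CorLine}
Let $\Theta_0\subset\R$ be compact.
\begin{enumerate}
\item[(i)] All sequences with $mp_m^2\to\infty$ are attainable if and only if
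$\Theta_0$ is finite.
\item[(ii)] If $\Theta_0$ has positive logarithmic capacity, every attainable
sequence has $\ln(1/p_m)=O(\sqrt{\ln m})$. If it has capacity zero, some
attainable sequence has $\ln(1/p_m)/\sqrt{\ln m}\to\infty$.
\end{enumerate}
\end{corollary}

For instance, the middle-thirds Cantor set has length zero and positive
capacity. Its largest attainable $\ln(1/p_m)$ has the same order as that of an
interval.

\section{Discussion}\label{SecDisc}

The point null and the interval null of \citet{Chen2025} are the two ends of a
scale indexed by $\alpha$. Estimators built from the integral equation
(\ref{eqIE}) attain every attainable sequence in cases (a)--(c) of
Theorem~\ref{ThmBounded}, and the optimal order of $\ln(1/p_m)$ in case (d).
With a fixed margin, the limit $(\ln m)^{-1/2}$ therefore comes from the slow
convergence of the Dirichlet integral, and is not inherent in the strategy.

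Three questions remain open here. First, we have not matched the constants in
Theorem~\ref{ThmBounded}(d) or in Theorem~\ref{ThmLine}. Second, we have not
classified unbounded semialgebraic nulls with $0<\alpha<\infty$; for these our
proofs give no matching bounds. Third, the lower bounds use the fact that
Gaussian noise makes $\psi$ entire. For logistic or Cauchy noise, $\psi$ is in
general analytic only in a tube around $\R^d$, and we expect only the part of
$V$ inside that tube to matter.

\appendix

\section{Some auxiliary results}

\subsection{Standard facts and solution of the integral equation}

We use the following facts. See \citet{Chirka1989} for background on complex
algebraic sets, and \citet[Chapter 2]{BCR1998} for (F4).

\begin{enumerate}
\item[(F1)] Each $\psi\in\cB_t$ extends to an entire function with
$|\psi(x+\iota y)|\leq\|\psi\|_{\R^d}e^{t|y|}$. The product of members of
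$\cB_s$ and $\cB_t$ lies in $\cB_{s+t}$.

\item[(F2)] Let $\Omega$ be a connected complex manifold of dimension $k$, let
$E\subset\Omega$ be a ball of $\R^k$ in some holomorphic chart, and let
$F\subset\Omega$ be compact. There is $\theta\in(0,1)$ such that
$\|f\|_F\leq\|f\|_E^\theta\|f\|_\Omega^{1-\theta}$ for all bounded holomorphic
$f$. This is the two-constants theorem, applied one variable at a time and then
along chains of balls.

\item[(F3)] Let $W\subseteq\CC^d$ be an irreducible algebraic set of dimension
$k$. The restrictions to $W$ of the polynomials of degree at most $N$ span a
space of dimension $O(N^k)$. The image of $W$ under a polynomial map that is
proper on $W$ is an irreducible algebraic set of dimension $k$. The regular
points form a connected manifold $W_{\mathrm{reg}}$. If $k\geq1$, there is a
linear map $A:\CC^d\to\CC^k$ with $1+|w|=O(1+|Aw|)$ on $W$, and $A$ makes $W$ a
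finite branched covering of $\CC^k$.

\item[(F4)] A semialgebraic set is a finite union of real-analytic manifolds.
Its dimension equals the complex dimension of its complex Zariski closure.
\end{enumerate}

\begin{lemma}\label{LemInvert}
Let $\psi$ be entire and real on $\R^d$, and suppose that
$|\psi(x+\iota y)|e^{-3|y|^2/8}$ is bounded. Then $K(x)=\E\psi(x+\iota Z)$ is
real and bounded, and solves (\ref{eqIE}).
\end{lemma}

\begin{proof}
The function $K$ is bounded because $\E e^{3|Z|^2/8}<\infty$, and it is real by
the symmetry of $Z$. If $Z'$ is an independent copy of $Z$, the law of
$Z'+\iota Z$ is invariant under multiplication by $e^{\iota s}$. Averaging over
$s\in[0,2\pi]$ and using the mean value property gives
$\E_\mu K=\E\psi(\mu+Z'+\iota Z)=\psi(\mu)$.
\end{proof}

\begin{lemma}\label{LemSuff}
Suppose that $T_m\to\infty$, and that for each $\epsilon>0$ there is a uniformly
bounded sequence $\psi_m\in\cB_{T_m/2}$ with
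$\limsup_m\{\|\psi_m-1\|_{\Theta_1}+p_m^{-1}\|\psi_m\|_{\Theta_0}\}\leq\epsilon$.
Then $p_m$ is attainable.
\end{lemma}

\begin{proof}
By (F1), Lemma~\ref{LemInvert} and $T|Z|/2\leq(T^2+|Z|^2)/4$, the matching
function of $\psi_m$ is uniformly $O(e^{T^2/4})$. Since $mp^2=e^{T^2}$, the last
term of (\ref{eqRisk}) tends to $0$. Now let $\epsilon$ decrease to $0$ slowly
with $m$.
\end{proof}

\subsection{Polynomials and the Zariski closure}

The next lemma uses projection onto hypersurfaces, a device also used by
\citet{JKS1992} to prove a global {\L}ojasiewicz inequality.

\begin{lemma}\label{LemSep}
Suppose that $V\neq\CC^d$. There is an integer $n_0$ with the following
property. For each $x\in\R^d\setminus V$, some real polynomial $Q$ of degree at
most $n_0$ vanishes on $\Theta_0$ and satisfies
\[
|Q(x+h)-1|\leq\{1+C|h|/D(x)\}^{n_0}-1\quad\text{for all }h\in\R^d .
\]
\end{lemma}

\begin{proof}
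Let $W$ be an irreducible component of $V$, of dimension $k<d$. By (F3), fix
$N\geq1$ such that the polynomials of degree at most $N$, restricted to $W$,
span a space of dimension less than $\binom{N+k+1}{k+1}$. For
$r=d,d-1,\ldots,k+1$ we construct linear maps $A_r:\CC^d\to\CC^r$ of norm at
most $1$ such that
\begin{equation}\label{eqProj}
|A_r(w-x)|\geq c_1^{\,d-r}|w-x|\quad\text{for }w\in W,
\end{equation}
where $c_1\in(0,1]$ depends only on $N$ and $d$.

Let $A_d$ be the identity, and suppose that $A_r$ is given with $r\geq k+2$. The
homogeneous polynomials of degree $N$ on $\CC^r$ form a space of dimension at
least $\binom{N+k+1}{k+1}$. So a non-zero one, $H$, vanishes on $A_r(W-x)$.
Scale $H$ so that its maximum modulus on the unit sphere is $1$, attained at
$\xi_0$. By equivalence of norms, its Lipschitz constant on the unit ball is
bounded in terms of $N$ and $d$. Since $|H(e^{\iota s}\xi_0)|=1$, each unit
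vector $\xi$ with $H(\xi)=0$ satisfies
\[
2c_1^2\leq\min_s|\xi-e^{\iota s}\xi_0|^2=2-2|\langle\xi,\xi_0\rangle|
\leq2\left(1-|\langle\xi,\xi_0\rangle|^2\right)
\]
for a suitable $c_1$. Composing $A_r$ with the orthogonal projection onto
$\xi_0^\perp\cong\CC^{r-1}$ therefore gives $A_{r-1}$.

Write $A=A_{k+1}$. By (\ref{eqProj}) and (F3), $A(W-x)$ is an irreducible
hypersurface in $\CC^{k+1}$, and so it is the zero set of an irreducible
polynomial $P$. By the choice of $N$, some non-zero polynomial of degree at most
$N$ vanishes on this hypersurface. Hence $\deg P\leq N$. By (\ref{eqProj}), $P$
has no zero of norm less than $c_1^dD(x)$.

Define $Q_W(x+h)=P(Ah)/P(0)$, which vanishes on $W$. For $h\neq0$, the roots
$\zeta_l$ of $\zeta\mapsto P(\zeta Ah)$ have modulus at least $c_1^dD(x)/|h|$,
and $Q_W(x+h)=\prod_l(1-1/\zeta_l)$. The product of the $Q_W$ over all
components thus satisfies the stated inequality, and so does its real part on
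$\R^d$.
\end{proof}

The following is a form of the theorem of \citet{Sadullaev1983}. We include a
proof of the version we need.

\begin{lemma}\label{LemBW}
Let $\Theta_0$ be semialgebraic. There are $\rho_0,C_0\geq1$ such that every
polynomial $P$ of degree at most $N$ satisfies
\[
|P(w)|\leq\{C_0(1+|w|)\}^N\|P\|_{\Theta_0\cap B(0,\rho_0)}
\quad\text{for all }w\in V .
\]
\end{lemma}

\begin{proof}
It suffices to treat one irreducible component $W$, of dimension $k$. The set
$\Theta_0\cap W$ is Zariski dense in $W$. If $k=0$, then $W$ is a point of
$\Theta_0$ and there is nothing to prove. Let $k\geq1$. By (F4),
$\Theta_0\cap W$ contains a real-analytic manifold of dimension $k$, while the
real singular points of $W$ have smaller dimension. Complexifying a local
parametrization, we find a compact $E\subset\Theta_0\cap W_{\mathrm{reg}}$ that
is a ball of $\R^k$ in a holomorphic chart.

Take $A$ from (F3) and a closed ball $\{|\xi-\xi_0|\leq r_0\}$ in $\CC^k$ that
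avoids the branch locus and the image of the singular points. Its preimage $F$
in $W$ is a compact subset of $W_{\mathrm{reg}}$. We may assume that $P$ is not
identically zero on $W$. The function
\[
v(\xi)=\max\{\ln|P(w)|:w\in W,\ Aw=\xi\}
\]
is plurisubharmonic and at most $N\ln(1+|\xi|)+O(1)$. The maximum principle on
the complex lines through $\xi_0$ gives
$v(\xi)\leq\ln\|P\|_F+N\ln^+(|\xi-\xi_0|/r_0)$. Hence
\begin{equation}\label{eqBWa}
|P(w)|\leq\{C(1+|w|)\}^N\|P\|_F\quad\text{on }W .
\end{equation}
Choose a bounded connected open $\Omega\subset W_{\mathrm{reg}}$ that contains
$E\cup F$. By (F2) and (\ref{eqBWa}),
$\|P\|_F\leq\|P\|_E^\theta(C^N\|P\|_F)^{1-\theta}$. So
$\|P\|_F\leq C^N\|P\|_E$ with a larger $C$. Insert this in (\ref{eqBWa}).
\end{proof}

\section{Proofs related to the constructions}\label{AppUpper}

Fix a probability density $\omega\in\cB_1$ of Schwartz class with
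$\omega\leq\omega(0)$. For example, normalize the squared modulus of the Fourier
transform of a smooth non-negative bump supported in $B(0,1/2)$. Put
$\omega_t(x)=t^d\omega(tx)$ and $g_*=1-\omega/\omega(0)$. Then $g_*\in\cB_1$ and
$0\leq g_*(x)\leq\min\{1,C|x|\}$. Choose $\lambda_0$ such that
\[
g_*(x)\geq3/4\ \text{ for }|x|\geq\lambda_0,\qquad
\int_{|x|\geq\lambda_0/2}\omega(x)\,dx\leq1/12 .
\]
Let $\lambda_1=\lambda_0/u$, and let $g_0$ be the convolution of
$\omega_{\lambda_1}$ with the indicator of $\{\dist(\cdot,\Theta_0)>u/2\}$. Then
$g_0\in\cB_{\lambda_1}$ takes values in $[0,1]$, is at most $1/12$ on
$\Theta_0$, and is at least $11/12$ on $\Theta_1$.

\subsection{Construction I and proof of Theorem~\ref{ThmUniversal}}

When all $g_j$ are equal, the next lemma is the familiar amplification by
majority vote; see, e.g., \citet{BNRW2007}.

\begin{lemma}\label{LemAmp}
Let $g_1,\ldots,g_n\in\cB_\lambda$ take values in $[0,1]$. There is
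$\psi\in\cB_{2n\lambda}$ with values in $[0,1]$ such that
$\psi\leq\prod_{j=1}^n(4g_j)$ everywhere, and $1-\psi\leq e^{-n/4}$ wherever
$\min_jg_j\geq3/4$.
\end{lemma}

\begin{proof}
Summing over non-negative integers $l_1,\ldots,l_n$, set
\[
\psi=\sum_{l_1+\cdots+l_n\leq n}\ \prod_{j=1}^ng_j(1-g_j)^{l_j}.
\]
This is a polynomial of degree at most $2n$ in the $g_j$. The sum has
$\binom{2n}{n}\leq4^n$ terms, which gives the first bound. Also, $\psi(x)$ is
the probability that $n$ independent geometric variables, with success
probabilities $g_j(x)$, produce at most $n$ failures in total. If all
$g_j(x)\geq3/4$, stochastic monotonicity and Hoeffding's inequality give
$1-\psi(x)\leq\Pr\{\mathrm{Bin}(2n,3/4)<n\}\leq e^{-n/4}$.
\end{proof}

To prove Theorem~\ref{ThmUniversal}, take $c=1/(4\lambda_1)$, and note that
$T/\sqrt{\ln m}\to1$. Apply Lemma~\ref{LemAmp} to $n=\lfloor cT\rfloor$ copies
of $g_0$. The result lies in $\cB_{T/2}$, is at most $3^{-n}=o(p)$ on
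$\Theta_0$, and tends to $1$ uniformly on $\Theta_1$. Lemma~\ref{LemSuff}
completes the proof.\qed

\subsection{Construction II}

\begin{lemma}\label{LemVanish}
Suppose that $V\neq\CC^d$. For each $t>0$ there is $\psi_t\in\cB_t$ that
vanishes on $\Theta_0$ and satisfies
\[
|1-\psi_t(x)|\leq\frac{C}{1+tD(x)}\quad\text{for all }x\in\R^d .
\]
\end{lemma}

\begin{proof}
Take $n_0$ from Lemma~\ref{LemSep}. On the real polynomials of degree at most
$n_0$, define for each $v\in\R^d$ the Euclidean norm
$\|P\|_{(v)}^2=\int_{|h|\leq1}P(v+h/t)^2\,dh$. Equivalence of norms and a change
of variables give
\begin{equation}\label{eqNorms}
|P(x)|\leq C(1+t|x-v|)^{n_0}\|P\|_{(v)} .
\end{equation}
Among the polynomials of this space that vanish on $\Theta_0$, let $Q_v$ be the
one nearest to the constant $1$ in $\|\cdot\|_{(v)}$. Set
\[
\psi_t(x)=\int\omega_t(x-v)Q_v(x)\,dv .
\]
Comparison with the zero polynomial gives $\|1-Q_v\|_{(v)}\leq C$. Write
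$Q_v(x)=\sum_\beta q_\beta(v)x^\beta$. The coefficients $q_\beta$ are
continuous, and they have polynomial growth by (\ref{eqNorms}). Hence
$\psi_t=\sum_\beta x^\beta(\omega_t*q_\beta)$ has Fourier transform supported in
$B(0,t)$. Clearly $\psi_t=0$ on $\Theta_0$. By (\ref{eqNorms}),
\begin{equation}\label{eqVanish}
|1-\psi_t(x)|\leq C\int\omega_t(x-v)(1+t|x-v|)^{n_0}\|1-Q_v\|_{(v)}\,dv\leq C .
\end{equation}
This proves the lemma at points with $tD(x)\leq1$. If $tD(x)>1$, let $Q$ be the
polynomial of Lemma~\ref{LemSep} for this $x$. For every $v$,
\[
\|1-Q_v\|_{(v)}\leq\|1-Q\|_{(v)}\leq\frac{C(1+t|x-v|)^{n_0}}{tD(x)} .
\]
Insert this in the integral in (\ref{eqVanish}), and use that $\omega$ has all
moments.
\end{proof}

\paragraph{Sufficiency when $\alpha=0$.}
Here $\Theta_0$ may be unbounded, and $D\geq c$ on $\Theta_1$. If
$mp^2\to\infty$, then for each fixed $t$ we have $\psi_t\in\cB_{T/2}$ for large
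$m$. Since $\|\psi_t-1\|_{\Theta_1}\leq C/t$ and $\|\psi_t\|_{\Theta_0}=0$,
Lemma~\ref{LemSuff} applies.

\paragraph{Sufficiency in Theorem~\ref{ThmBounded}(b) and (c).}
Assume (\ref{eqUnified}), fix $\kappa>0$, and put
\[
R=\kappa T^{1/\alpha},\qquad n=\lfloor TR/(8\lambda_0)\rfloor .
\]
Apply Lemma~\ref{LemAmp} to $n$ copies of $g_*(\lambda_0x/R)$, and call the
result $\chi$. Then $\chi\in\cB_{T/4}$, and $1-\chi(x)\leq e^{-n/4}$ for
$|x|\geq R$. Since $\Theta_0$ is bounded, $\chi\leq(C/R)^n$ on $\Theta_0$.
Define
\[
\psi=1-(1-\psi_{T/4})(1-\chi)\in\cB_{T/2},
\]
which is bounded by a constant. On $\Theta_0$ we have $\psi=\chi$, and
\[
n\ln(R/C)=(1+o(1))\frac{\kappa}{8\lambda_0\alpha}T^{1+1/\alpha}\ln T .
\]
So $\|\psi\|_{\Theta_0}=o(p)$ by (\ref{eqUnified}). For $x\in\Theta_1$ with
$|x|\leq R$, we have $|1-\psi(x)|\leq C/\{T\delta(R)\}\leq C\kappa^\alpha$ for
large $m$. For $|x|\geq R$, we have $|1-\psi(x)|\leq Ce^{-n/4}\to0$. As $\kappa$
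is arbitrary, Lemma~\ref{LemSuff} applies.\qed

\subsection{Construction III and sufficiency in Theorem~\ref{ThmBounded}(a)}

Let $\Theta_0\subseteq B(0,\rho)$, $0\leq\alpha<1$ and $mp^2\to\infty$. By
(\ref{eqAlpha}), $D(x)\geq c(1+|x|)^{-\alpha}$ on $\Theta_1$. Put
$J=\lceil\rho+4\sqrt{\ln m}\rceil$, and define the partition of unity
\[
\chi_j(x)=\Pr\{j-1\leq|x+\sqrt2Z|<j\}\ \ (1\leq j\leq J),\qquad
\chi_\infty(x)=\Pr\{|x+\sqrt2Z|\geq J\}.
\]
Each member $\chi$ is the convolution of an indicator with the density of
$\mathcal N_d(0,2\mathbf I)$. So it is entire, and
$|\chi(x+\iota y)|\leq\chi(x)e^{|y|^2/4}$. Fix $t\geq1$, and use
Lemma~\ref{LemVanish} to define
\[
\psi=\chi_\infty+\sum_{j=1}^J\chi_j\,\psi_{tj^\alpha}.
\]

We first bound the bias. On $\Theta_0$,
$\psi=\chi_\infty\leq\Pr\{|Z|^2\geq8\ln m\}\leq Cm^{-2}=o(p)$. On the event that
defines $\chi_j$ we have $2j\geq1+|x+\sqrt2Z|$. So for $x\in\Theta_1$,
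\[
|1-\psi(x)|\leq\sum_{j=1}^J\frac{C\chi_j(x)}{tj^\alpha D(x)}
\leq\frac Ct\,\E\left(\frac{1+|x|}{1+|x+\sqrt2Z|}\right)^{\alpha}
\leq\frac Ct\,\E(1+\sqrt2|Z|)^\alpha\leq\frac Ct .
\]

We next bound the variance. By (F1) and $s|y|\leq2s^2+|y|^2/8$,
\[
|\psi(x+\iota y)|\leq Ce^{3|y|^2/8}\Gamma(x),\qquad
\Gamma=\chi_\infty+\sum_{j=1}^J\chi_j\exp(2t^2j^{2\alpha}).
\]
Lemma~\ref{LemInvert} gives a matching function with $|K|\leq C\Gamma$. Since
$\alpha<1$, it follows that $v_1\leq C\exp(4t^2J^{2\alpha})=m^{o(1)}$. By
Jensen's inequality,
\[
v_0\leq C\,\E\exp\left\{4t^2(1+\rho+\sqrt3|Z|)^{2\alpha}\right\},
\]
which is finite and does not depend on $m$. The right-hand side of
(\ref{eqRisk}) is therefore at most $C/t+o(1)$. Let $t$ increase to infinity
slowly with $m$.\qed

\section{Proofs related to the lower bounds}\label{AppLower}

In this appendix we translate so that $0\in\Theta_0$.

\subsection{Proof of Theorem~\ref{ThmConverse}}

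\textbf{Part I: two priors.} For probability measures $G_0,G_1$ on $U_m$, write
$q_j=G_j(\Theta_1)$ and $h_j=\int f_\mu\,dG_j(\mu)$. We claim that there is no
subsequence along which
\begin{equation}\label{eqPriors}
q_0\geq2p,\quad mq_0\to\infty,\quad\liminf\frac{q_1}{q_0}>1,\quad
\int\frac{(h_1-h_0)^2}{h_0}=O(m^{-1}).
\end{equation}
Otherwise, draw the means independently from $G_j$. By Chebyshev's inequality,
$\pi_{1,m}/q_j\to1$ in probability. In particular, $\pi_{1,m}\geq p$ with
probability tending to $1$, and so $\hat\pi_m/q_j\to1$ in probability. This
gives a test between $h_0^{\otimes m}$ and $h_1^{\otimes m}$ whose two error
probabilities tend to $0$. That is impossible, because their $\chi^2$-divergence
is $\{1+O(m^{-1})\}^m-1=O(1)$.

Fix $\mu^*\in\Theta_1$, and write $\delta_\mu$ for a point mass. If
$mp^2\leq M^2$ along a subsequence, then
$G_j=(1-q_j)\delta_0+q_j\delta_{\mu^*}$ with $q_j=2(j+1)M/\sqrt m$ satisfy
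(\ref{eqPriors}). Hence $mp^2\to\infty$.

\textbf{Part II: separation.} Let $\mathcal K$ be the set of $K\in L^2(f_0)$
whose variance under $f_0$ is at most $mp^2$. Set $\varpi=p$ on $\Theta_0$ and
$\varpi=\epsilon$ on $\Theta_1$, and consider the constraints
\[
|\E_\mu K-1_{\Theta_1}(\mu)|\leq\varpi(\mu),\qquad\mu\in U_m .
\]
Each is weakly closed, since $f_\mu/f_0\in L^2(f_0)$. The constraint at $\mu=0$
cuts out a weakly compact subset of $\mathcal K$, on which
$\E_0K^2\leq2mp^2$. So if (\ref{eqConverse}) has no solution, there is a finite
$E\subset U_m$ whose constraints no $K\in\mathcal K$ satisfies.

The image of $\mathcal K$ in $\R^E$ is the sum of a compact convex set and the
line of constants. It is closed, convex and disjoint from the compact box given
by the constraints. Strict separation yields a signed measure $\nu$ on $E$ with
\[
\sup_{K\in\mathcal K}\int\E_\mu K\,d\nu(\mu)<\nu(\Theta_1)-\int\varpi\,d|\nu| .
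\]
Since $\mathcal K$ contains all constants, $\nu(E)=0$. With
$h=\int f_\mu\,d\nu(\mu)$, the left-hand side then equals
$\sqrt m\,p\,(\int h^2/f_0)^{1/2}$. In particular $\nu(\Theta_1)>0$, and we may
scale $\nu$ so that $\nu(\Theta_1)=\epsilon p$. We obtain
\[
|\nu|(\Theta_0)\leq\epsilon,\qquad|\nu|(\Theta_1)\leq p,\qquad
\int h^2/f_0\leq\epsilon^2/m .
\]
Define
\[
G_0=|\nu|+2p\,\delta_{\mu^*}+\{1-|\nu|(E)-2p\}\delta_0,\qquad G_1=G_0+\nu .
\]
For large $m$ these are probability measures on $U_m$, and $h_0\geq f_0/2$.
Moreover $2p\leq q_0\leq3p$, $q_1=q_0+\epsilon p$ and $h_1-h_0=h$. So if
(\ref{eqConverse}) failed for infinitely many $m$, then (\ref{eqPriors}) would
hold along a subsequence.\qed

\subsection{Growth of the discriminant function}

In the next two lemmas, $\psi$ satisfies (\ref{eqConverse}) and $m$ is large.
The constants do not depend on $\epsilon$. The formula
$\psi(w)=\E\{K(Z)e^{w\cdot Z-w\cdot w/2}\}$ extends $\psi$ to an entire
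function, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eqFock}
|\psi(w)|\leq2\exp\{(T^2+|w|^2)/2\}.
\end{equation}
We improve this by an argument in the manner of \citet{LS1974}.

\begin{lemma}\label{LemGrowth}
If $\Theta_0$ is bounded or semialgebraic, then
$|\psi(w)|\leq\exp\{C_1T(1+|w|)\}$ for $|w|\leq T$.
\end{lemma}

\begin{proof}
There is $r$ such that each $x\in\R^d$ is within distance $r$ of a point $x^*$
with $B(x^*,1)\subseteq\Theta_0\cup\Theta_1$. This is clear if $\Theta_0$ is
bounded. If it is semialgebraic, let $H$ be the product of the non-zero
polynomials that define it, and let $x^*$ maximize $|H|$ on $B(x,r)$. By
equivalence of norms, $|\nabla H|\leq C|H(x^*)|/r$ on $B(x,2r)$. So for a large
$r$ that does not depend on $x$, $H$ has no zero in $B(x^*,u+1)$. That ball is
then contained in $\Theta_0$ or disjoint from it, which proves the assertion.

Let $f(w)=\psi(w)e^{-w\cdot w}$. By (\ref{eqFock}),
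\[
|f(x+\iota y)|\leq2\exp\{(T^2-|x|^2+3|y|^2)/2\}.
\]
Using this for $|x|\geq T$, and (\ref{eqConverse}) for
$|x|\leq T\leq\sqrt{\ln m}$, we get $|f|\leq2$ on $\Theta_0\cup\Theta_1$. Put
$S=\max\{2,\|f\|_{\R^d}\}<\infty$. The three-lines theorem, applied to
$\zeta\mapsto f(x+\zeta y/|y|)$ on $0\leq\Im\zeta\leq T$, gives
\begin{equation}\label{eqLines}
|f(x+\iota y)|\leq S^{1-|y|/T}(2e^{2T^2})^{|y|/T}\leq Se^{2T|y|}
\quad\text{for }|y|\leq T .
\end{equation}
Apply (F2) on the open complex ball with center $x^*$ and radius $r+2$, with
$E=B(x^*,1)$ and $F=B(x^*,r)$. The exponent $\theta$ does not depend on $x^*$.
Taking the supremum over $x$ gives
$S\leq2^\theta(Se^{2(r+2)T})^{1-\theta}$, and so $S\leq e^{CT}$. By
(\ref{eqLines}), $|\psi(w)|\leq\exp(CT+2T|w|+|w|^2)$ for $|w|\leq T$, and
$|w|^2\leq T|w|$ there.
\end{proof}

\begin{lemma}\label{LemSpread}
Let $\Theta_0$ be semialgebraic. There are $c_2,C_2>0$ with the following
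property. If $w\in V$, $1+|w|\leq c_2T$ and $|\psi(w)|\geq1/2$, then
\[
\ln(1/p)\leq C_2T(1+|w|)\ln(2+|w|).
\]
\end{lemma}

\begin{proof}
With the constants of Lemmas~\ref{LemBW} and~\ref{LemGrowth}, set
$c_2=1/(e\rho_0C_0)$ and
\[
s=C_0(1+|w|),\quad r=e\rho_0s\leq T,\quad\Lambda=C_1T(1+r),\quad
N=\lceil\Lambda\rceil+3 .
\]
Then $|\psi|\leq e^\Lambda$ on the complex ball of radius $r$. Let $P$ be the
Taylor polynomial of $\psi$ at $0$ of degree $N-1$. Cauchy's inequalities on the
complex lines through $0$ give
\[
|\psi(\xi)-P(\xi)|\leq2e^\Lambda(|\xi|/r)^N\quad\text{for }|\xi|\leq r/e .
\]
Hence $|P|\leq p+2e^{-3}s^{-N}$ on $\Theta_0\cap B(0,\rho_0)$, and
$|\psi(w)-P(w)|\leq2e^{-3}$. By Lemma~\ref{LemBW},
\[
1/2\leq|\psi(w)|\leq s^Np+4e^{-3}\leq s^Np+1/4 .
\]
Thus $\ln(1/p)\leq N\ln s+\ln4$, which gives the claim.
\end{proof}

\subsection{Completion of the proofs of Theorems~\ref{ThmBounded}
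and~\ref{ThmUnbounded}}

All sufficiency statements were proved in Appendix~\ref{AppUpper}; for
$\alpha=\infty$ the statement is Theorem~\ref{ThmUniversal}. Now let $p_m$ be
attainable. Theorem~\ref{ThmConverse} gives $T\to\infty$. This is the necessity
statement in Theorem~\ref{ThmBounded}(a), and in Theorem~\ref{ThmUnbounded} for
$\alpha=0$.

If $\alpha=\infty$, fix $w\in V\cap\Theta_1$ and take $\epsilon=1/4$. Then
$|\psi(w)|\geq3/4$ for large $m$. Lemma~\ref{LemSpread} gives
$\ln(1/p)\leq CT\leq C\sqrt{\ln m}$, whether or not $\Theta_0$ is bounded.

It remains to prove (\ref{eqUnified}) when $\Theta_0\subseteq B(0,\rho)$ and
$1\leq\alpha<\infty$. Fix $0<\kappa<\min\{1,c_2\}/3$, and put
$R=\kappa T^{1/\alpha}\leq\kappa T$. Choose $w=x+\iota y\in V$ at distance
$\delta(R)$ from $\Theta_1\cap B(0,R)$. Since $\delta(R)\to0$, and $V$ and
$\Theta_1$ are disjoint closed sets, $|x|\to\infty$ with $m$. For large $m$ we
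therefore have
\[
1+|w|\leq2R\leq c_2T,\qquad|x|\geq2(\rho+u+1),\qquad
0<|y|\leq\delta(R)\leq C\kappa^{-\alpha}/T .
\]
Here $y\neq0$ because $x\in\Theta_1$.

Let $\psi$ satisfy (\ref{eqConverse}), with $\epsilon$ to be chosen. Consider
$F(\zeta)=\psi(x+\zeta y/|y|)-1$ on the upper half-disc of radius $s=|x|/2$. For
real $\zeta\in[-s,s]$, the point $x+\zeta y/|y|$ has norm between $\rho+u$ and
$3R\leq T$. It thus lies in $\Theta_1\cap U_m$, and $|F(\zeta)|\leq\epsilon$. On
the semicircle, $|F|\leq e^{CTs}$ by Lemma~\ref{LemGrowth}. The harmonic measure
of the semicircle at $\iota|y|$ is
\[
\vartheta=\frac4\pi\arctan\frac{|y|}{s}\leq\frac{2|y|}{s},
\]
which is at most $1/2$ for large $m$. By the two-constants theorem,
\[
|\psi(w)-1|\leq\epsilon^{1-\vartheta}e^{CTs\vartheta}
\leq\epsilon^{1/2}\exp(C\kappa^{-\alpha}).
\]
The constant $C$ does not depend on $\epsilon$. So we may choose $\epsilon$,
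depending on $\kappa$ but not on $m$, such that the right-hand side is at most
$1/2$. Lemma~\ref{LemSpread} then gives, for large $m$,
\[
\ln(1/p)\leq2C_2TR\ln(1+2R)\leq2C_2\kappa\,T^{1+1/\alpha}\ln T .
\]
Since $\kappa$ can be arbitrarily small, (\ref{eqUnified}) follows.\qed

\section{Proofs related to the examples and the extension}

\subsection{Proof of Proposition~\ref{PropOval}}

Write $P(x)=x_1^2+x_2^2+\eta x_1^{2j}x_2^{2k}-1$. The geometric assertions
follow from the implicit function theorem in polar coordinates. The case
$\eta=0$ is Example~\ref{ExSphere}, so let $\eta\neq0$.

We first show that $P$ is irreducible over $\CC$. Since $\Theta_0$ is a
connected real-analytic curve, one irreducible factor $P_1$ vanishes on all of
it. Write $P=P_1P_2$. The factor $P_1$ vanishes at $(\pm1,0)$, and
$P(x_1,0)=x_1^2-1$. So $P_2$ is a non-zero constant on the first axis, and
likewise on the second. The Newton polygon of $P_2$ therefore meets the axes
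exactly at the origin.

That polygon is a Minkowski summand of the Newton polygon of $P$, whose edges
have outward normals $(0,-1)$, $(-1,0)$, $(k,1-j)$ and $(1-k,j)$. Only the last
two can occur for $P_2$. They are linearly independent, with determinant
$j+k-1$. But the outward unit normals of a convex polygon, weighted by edge
lengths, sum to zero (a segment counts as two edges). So the polygon of $P_2$ is
the origin, and $P_2$ is constant. An infinite subset of an irreducible curve is
Zariski dense in it, and hence $V=\{w\in\CC^2:P(w)=0\}$.

Put $\beta=(j-1)/k$. As $R\to\infty$,
\[
R^{-2}P(R,R^{-\beta}s)\to1+\eta s^{2k}
\]
locally uniformly in $s\in\CC$. If $\eta<0$, the limit changes sign on $\R$. So
$V$ has real points of arbitrarily large norm, and $\alpha=\infty$. If $\eta>0$,
then $V\cap\R^2=\Theta_0$, and Hurwitz's theorem gives
$D((R,0))\leq CR^{-\beta}$. Thus $\beta\leq\alpha<\infty$.

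For the reverse inequality, let $w\in V$ with $|\Im w|\leq1$ and $|w|\to\infty$.
Then
\[
\eta w_1^{2j}w_2^{2k}=1-w_1^2-w_2^2=-(1+o(1))|w|^2 .
\]
If $|w_1|\geq|w_2|$, then $w_1^{2j}=(1+o(1))|w_1|^{2j}$. So $w_2^{2k}$ has
argument $\pi+o(1)$ and modulus of order $|w|^{2-2j}$, which gives
$|\Im w_2|\geq c|w|^{-\beta}$. If $|w_2|>|w_1|$, the same reasoning gives
$|\Im w_1|\geq c|w|^{-(k-1)/j}\geq c|w|^{-\beta}$. Therefore
$D(x)\geq c|x|^{-\beta}$ for all real $x$ of large norm, and
$\alpha=\beta$.\qed

\subsection{Proof of Theorem~\ref{ThmLine}}

\textbf{Sufficiency.} Let $x_1,\ldots,x_n$ attain the minimum that defines
$M_n$. Apply Lemma~\ref{LemAmp} to the $n$ functions $g_*(\lambda_1(x-x_j))$
together with $bn$ copies of $g_0$, where $b$ is a fixed integer. All of them
are at least $3/4$ on $\Theta_1$. The result $\psi$ lies in
$\cB_{2(b+1)n\lambda_1}$ and satisfies
\[
\|\psi-1\|_{\Theta_1}\leq e^{-n/4},\qquad
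\|\psi\|_{\Theta_0}\leq C^n3^{-bn}M_n\leq e^{-n}M_n ,
\]
provided that $b$ is large enough. Take $c=1/\{4(b+1)\lambda_1\}$ and
$n=\lfloor cT\rfloor$, and apply Lemma~\ref{LemSuff}.

\textbf{Necessity.} Translate so that $0\in\Theta_0$, and let $\psi$ satisfy
(\ref{eqConverse}) with $\epsilon=1/4$. Fix $\mu^*\in\Theta_1$ and $r$ with
$\Theta_0\subseteq B(\mu^*,r)$. For large $m$ we have $|\psi(\mu^*)|\geq3/4$,
and Lemma~\ref{LemGrowth} gives $|\psi(w)|\leq e^{CT}$ for $|w-\mu^*|\leq4r$. By
Jensen's formula, the zeros $\zeta_1,\ldots,\zeta_n$ of $\psi$ in
$|w-\mu^*|<2r$, counted with multiplicity, number $n\leq CT$.

Divide $\psi$ by the Blaschke product of that disc with these zeros. The
quotient has no zeros there, has modulus at most $e^{CT}$, and has modulus at
least $3/4$ at $\mu^*$. By Harnack's inequality, its modulus is at least
$e^{-CT}$ on $|w-\mu^*|\leq r$. On this smaller disc, the $j$th Blaschke factor
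has modulus at least $|w-\zeta_j|/(3r)$.

Let $x_j$ be a point of $\Theta_0$ nearest to $\zeta_j$. Then
$|x-x_j|\leq2|x-\zeta_j|$ for $x\in\Theta_0$, and so
\[
p\geq\|\psi\|_{\Theta_0}\geq e^{-CT}\left(\frac{\Delta}{6r}\right)^nM_n .
\]
Since $n\leq CT$ and $M_{l+1}\leq M_l/e$ for all $l$, the right-hand side is at
least $M_{\lceil CT\rceil}$ for a larger $C$.\qed

\subsection{Proof of Corollary~\ref{CorLine}}

(i) If $\Theta_0$ is finite, then $M_n=0$ for large $n$, and
Theorem~\ref{ThmLine} applies. If it is infinite, then $M_n>0$ for all $n$. We
can then let $T_m\to\infty$ so slowly that
$p_m=m^{-1/2}e^{T_m^2/2}<M_{\lceil CT_m\rceil}$ for large $m$. This sequence is
not attainable.

(ii) Fekete polynomials have their zeros in $\Theta_0$, and the $n$th roots of
their norms tend to the capacity of $\Theta_0$. No monic polynomial of degree
$n$ has norm less than the $n$th power of the capacity
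\citep[Section 5.5]{Ransford1995}. So $\Delta M_n^{1/n}$ tends to the capacity.
If the capacity is positive, Theorem~\ref{ThmLine} gives $\ln(1/p_m)=O(T_m)$ for
every attainable sequence. If it is zero, set
\[
p_m=\max\{m^{-1/4},M_{n_m}\},\qquad n_m=\lfloor c\sqrt{(\ln m)/2}\rfloor .
\]
Then $T_m^2\geq(\ln m)/2$, so $p_m$ is attainable by Theorem~\ref{ThmLine}.
Since $M_n^{1/n}\to0$, we have $\ln(1/p_m)/\sqrt{\ln m}\to\infty$.\qed

\end{document}
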